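# A SHORT PROOF OF KUSHNER'S MULTIPLIER RULE FOR DISCRETE PARAMETER STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let a state $X_i\in\mathbb R^n$ and an accumulated cost $X_i^0$ be driven by controls $u_i$ and exogenous random vectors $\xi_i$. With $\underline X_i=(X_i^0,X_i)$ and $\underline f_i=(f_i^0,f_i)$, the system is

$$\underline X_{i+1}=\underline X_i+\underline f_i(X_i,u_i,\xi_i),\qquad i=0,\dots,k-1.\tag{1.1}$$

We are to choose $\underline X_0$ and the controls so as to minimize $EX_k^0$, subject to the finitely many constraints

$$\begin{aligned}q_i&\equiv E\tilde q_i(\underline X_i,E\underline X_i)\le0,&&i=0,\dots,k,\\ r_i&\equiv E\tilde r_i(\underline X_i,E\underline X_i)=0,&&i=0,k.\end{aligned}\tag{1.2}$$

Of the constraint functions, only $\tilde q_0$ may depend on the cost coordinate.

Kushner ([6], Theorem 3.1) proved a multiplier rule for this problem. In it each $u_i$ takes values in a convex set and is measurable over a fixed σ-algebra, and the state, cost and constraints are differentiable in suitable $L_p$ senses. He derived the rule from Neustadt's abstract theory [10] of internal cones, first order convex approximations and their separation in a function space. We prove the same rule directly, and without his linear independence and strict feasibility hypotheses.

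The difficulty is that the varied state is only known to be continuous in the parameters of the variation, and differentiable at the origin. The short penalty proofs of the Lagrange rule [7], [2] differentiate at neighboring points, and so do not apply. For such data, Halkin [5] and Blot [1] use an implicit function theorem which rests on Brouwer's theorem. The simplest earlier argument known to us is that of Michel [8], presented and extended by Yilmaz [12]. It has two stages. First, if the origin is interior to a convex set of linearized values, one solves for two directions per equality constraint and constructs a better feasible point by a fixed point argument. Second, the multiplier is obtained from a supporting hyperplane to that set.

Our argument has one stage. We weight each variation by the rate at which it reduces the violation of the constraints, the violation being measured along the weighted variation itself. Brouwer's theorem supplies such weights, and one identity shows that the normalized violation is an approximate multiplier. There is no separation theorem, no implicit function, no system of equations to solve, and no division into cases.

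Several ideas are borrowed. Multipliers appear as limits of normalized violations in McShane [7]. Positive parts of gains serve as weights in Nash [9]. The passage from finite families of variations to all variations by compactness is the scheme of Dubovitskii and Milyutin; see [4]. Localization by indicator functions is as in [6]. Our contribution is the proof of Lemma 2.1, whose statement is essentially the known rule of Halkin and Michel.

Sections 2 and 3 contain the whole proof. Sections 4 and 5 apply the lemma to the other two problems of [6]: smooth feedback controls, and global solutions of directionally convex problems. Section 6 shows that Kushner's theorem implies Brouwer's, so the one topological tool that we keep is inherent in the result.

## 2. Mathematical background

Apart from elementary analysis and integration, we use only Brouwer's theorem [3]: *a continuous map of a closed Euclidean cube into itself has a fixed point.*

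A prime denotes transpose and $|\cdot|$ the Euclidean norm. Inequalities and positive parts $x^+$ of vectors are taken componentwise. Write the points of a Euclidean space as $(c,q,r)$, with $c$ real. Fix $\hat y=(\hat c,\hat q,0)$ with $\hat q\le0$, and say that $(c,q,r)$ *improves on* $\hat y$ if $c<\hat c$, $q\le0$ and $r=0$.

**LEMMA 2.1.** *Let $A$ be a nonempty set of vectors. Suppose that for any $a_1,\dots,a_\nu\in A$ there is a continuous map $\varphi(t)=(c(t),q(t),r(t))$, defined for all small $t\ge0$ in $\mathbb R^\nu$, such that no value of $\varphi$ improves on $\hat y$ and*

$$\varphi(t)=\hat y+\sum_s t_sa_s+o(|t|).\tag{2.1}$$

*Then there is a unit vector $\lambda=(p^0,\psi,\alpha)$ with $p^0\le0$, $\psi\le0$, $\psi'\hat q=0$, and $\lambda'a\le0$ for all $a\in A$.*

PROOF. Fix $a_1,\dots,a_\nu$ and $M>\max_s|a_s|$. For small $\varepsilon>0$ and $t\in[0,M\varepsilon]^\nu$, put

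$$w(t)=\big((c(t)-\hat c+\varepsilon^2)^+,\ q(t)^+,\ r(t)\big),\qquad\lambda(t)=-\frac{w(t)}{|w(t)|}.$$

Here $w(t)\ne0$, since otherwise $\varphi(t)$ would improve on $\hat y$. If $w^0$ is the first component of $w$, then

$$w'(\varphi-\hat y)=|w|^2-\varepsilon^2w^0-(q^+)'\hat q\ \ge\ -\varepsilon^2|w|,$$

so that $\lambda(t)'(\varphi(t)-\hat y)\le\varepsilon^2$.

The map with components $\varepsilon(\lambda(t)'a_s)^+$ takes the cube $[0,M\varepsilon]^\nu$ continuously into itself. Let $t$ be a fixed point, and put $\lambda_\varepsilon=\lambda(t)$. Then $t_s=\varepsilon(\lambda_\varepsilon'a_s)^+$, and (2.1) gives

$$\varepsilon\sum_s\big[(\lambda_\varepsilon'a_s)^+\big]^2=\lambda_\varepsilon'\sum_st_sa_s\le\varepsilon^2+o(\varepsilon).\tag{2.2}$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. Any limit point $\lambda$ of the unit vectors $\lambda_\varepsilon$ satisfies $\lambda'a_s\le0$ for every $s$. It has the required signs by construction. Also $\psi'\hat q=0$, since a component of $q$ which is negative at $t=0$ stays negative for small $t$.

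Thus the compact sets of unit vectors which satisfy the conclusion for a single $a\in A$ have the finite intersection property. They therefore have a common point. *Q.E.D.*

## 3. The multiplier rule for controls measurable over fixed σ-algebras

**3.1.** *Controls and variations.* All given functions are Borel measurable. Fix $1\le p,\rho<\infty$, with conjugate exponents $p^*,\rho^*$. Let $\mathscr B_0$ and $\tilde{\mathscr B}_i$ be given σ-algebras, and let $\mathscr B_i$ be generated by $\mathscr B_0$ and the $\tilde{\mathscr B}_j,\xi_j$ with $j<i$. Let $\underline L_p(\mathscr B_i)$ be the space of $\mathscr B_i$ measurable $\underline X$ with finite norm $E|X^0|+\|X\|_p$, and put $\mathscr T=\prod_{i=0}^k\underline L_p(\mathscr B_i)$.

The initial state is chosen in $\underline L_p(\mathscr B_0)$. The control $u_i$ is chosen in the set $\tilde U_i$ of elements of $L_\rho(\tilde{\mathscr B}_i)$ with values in a given Euclidean convex set $U_i$. A choice is *feasible* if its trajectory is in $\mathscr T$, the integrands in (1.2) are integrable, and (1.2) holds. Let $\hat{\underline X},\hat u$ be a *local solution*: it is feasible, and no feasible choice with trajectory in some neighborhood of $\hat{\underline X}$ in $\mathscr T$ costs less.

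A hat denotes evaluation at this solution. The subscripts $x,u,e$ denote derivatives with respect to the state, the control and the mean. In matrix formulas, the derivatives in $x$ and $e$ include a column for the cost coordinate, which is zero except for $\tilde q_0$.

The pointwise internal cone is

$$IC_i=\{\gamma(u-\hat u_i):\gamma\ge0,\ u\in\tilde U_i\},$$

and $\overline{IC}_i$ is its closure in $L_\rho$. A *variation* consists of elements $\delta u_i\in IC_i$ and a $\mathscr B_0$ measurable $\delta\underline X_0$ with all components in $L_p$. It determines a sequence

$$\delta\underline X_{i+1}=(I+\hat{\underline f}_{i,x})\,\delta\underline X_i+\hat{\underline f}_{i,u}\,\delta u_i.\tag{3.1}$$

Let $K$ be the set of these sequences, and $\bar K$ its closure in $\mathscr T$. Allowing every $\delta X_0^0\in L_1(\mathscr B_0)$ would give the same $\bar K$, since $\delta X_0^0$ is merely added to each $\delta X_i^0$.

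Given variations indexed by $s=1,\dots,\nu$, put

$$\underline X_0(t)=\hat{\underline X}_0+\sum_st_s\,\delta\underline X_0^s,\qquad u_i(t)=\hat u_i+\sum_st_s\,\delta u_i^s.\tag{3.2}$$

By convexity, $u_i(t)\in\tilde U_i$ for small $t\ge0$. Let $\underline X_i(t)$ be the resulting solution of (1.1).

**3.2.** *Assumptions.* Below, $v$ ranges over $L_p(\mathscr B_i)$.

**ASSUMPTION 3.1.** *The derivatives $\hat f_{i,x},\hat f_{i,u}$ exist. For each finite family of variations, $\delta X_i^s\in L_p$, the map $t\mapsto X_i(t)\in L_p$ is continuous for small $t\ge0$, and*

$$\Big\|X_i(t)-\hat X_i-\sum_st_s\,\delta X_i^s\Big\|_p=o(|t|).$$

**ASSUMPTION 3.2.** *Each $h=\tilde q_i$ or $\tilde r_i$ is continuously differentiable, with $\hat h_x\in L_{p^*}$ and $\hat h_e\in L_1$. With $h_x,h_e$ evaluated at $(\hat{\underline X}_i+v,\,E\hat{\underline X}_i+Ev)$,*

$$\|h_x-\hat h_x\|_{p^*}+\|h_e-\hat h_e\|_1\to0\quad\text{as }\|v\|_p\to0.$$

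**ASSUMPTION 3.3.** *Each $h=f_i^0$ is continuously differentiable in $(x,u)$, with $\hat h_x\in L_{p^*}$ and $\hat h_u\in L_{\rho^*}$. For each finite family of variations, with $h_x,h_u$ evaluated at $(\hat X_i+v,\,u_i(t),\,\xi_i)$,*

$$\|h_x-\hat h_x\|_{p^*}+\|h_u-\hat h_u\|_{\rho^*}\to0\quad\text{as }\|v\|_p+|t|\to0.$$

These are contained in Assumptions 3.1, 3.3, 3.5 and 3.8 of [6], where $\rho=p'$ and $t=\varepsilon\beta$. (Adjoining the zero variation makes the normalizations $\sum\beta_s=1$ and $\sum\beta_s\le1$ equivalent.) We do not need Assumptions 3.2, 3.6 and 3.7 of [6], nor its growth bounds.

**3.3.** *The main theorem.* Put

$$Q_i=\hat{\tilde q}_{i,x}+E\hat{\tilde q}_{i,e},\qquad R_i=\hat{\tilde r}_{i,x}+E\hat{\tilde r}_{i,e},\qquad P=(1,0,\dots,0)'.$$

Terms containing $R_i$ are absent for $0<i<k$. Given multipliers $p^0,\psi_i,\alpha_i$, define

$$\ell_i=Q_i'\psi_i+R_i'\alpha_i\quad(i<k),\qquad\ell_k=p^0P+Q_k'\psi_k+R_k'\alpha_k,$$

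and the adjoint vectors

$$\underline p_k=\ell_k,\qquad\underline p_i=(I+\hat{\underline f}_{i,x})'\underline p_{i+1}+\ell_i.\tag{3.3}$$

**THEOREM 3.1** (Kushner). *Let Assumptions 3.1 to 3.3 hold at a local solution. There are $p^0\le0$, $\psi_0,\dots,\psi_k\le0$, and $\alpha_0,\alpha_k$, not all zero, such that $\psi_i'\hat q_i=0$ and*

$$E\sum_{i=0}^k\ell_i'\,\delta\underline X_i\le0\qquad\text{on }\bar K.\tag{3.4}$$

*Moreover, for $i<k$ and each $\delta u_i\in\overline{IC}_i$, with probability 1,*

$$E[\underline p_{i+1}'\hat{\underline f}_{i,u}\mid\tilde{\mathscr B}_i]\,\delta u_i\le0,\tag{3.5}$$

$$E[\underline p_0\mid\mathscr B_0]=0.\tag{3.6}$$

These are (3.19), (3.21) and (3.22) of [6]. In (3.5), the row vector $H_i=\underline p_{i+1}'\hat{\underline f}_{i,u}$ is regarded as a linear form on the span $V_i$ of $U_i-U_i$, where every $\delta u_i$ takes its values. The proof shows that this form is integrable.

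PROOF. *Step 1: differentiation.* Fix finitely many variations. Let $h$ be one of $\tilde q_i,\tilde r_i,f_i^0$. Let $Z(t)$ be its argument, a pair (state, mean) or (state, control), leaving out the coordinates on which $h$ does not depend. Give the state the $L_p$ norm, the mean the Euclidean norm, and the control the $L_\rho$ norm. By (3.2) and Assumption 3.1, $Z(t)$ is continuous, and differentiable at $0$.

Each point of the segment from $Z(\tau)$ to $Z(t)$ has the form required in Assumption 3.2 or 3.3. Integrating the derivative $h_z$ along this segment and applying Hölder's inequality gives

$$E\big|h(Z(t))-h(Z(\tau))-\hat h_z\,(Z(t)-Z(\tau))\big|\le\eta\,\|Z(t)-Z(\tau)\|,\tag{3.7}$$

where $\eta\to0$ as $|t|+|\tau|\to0$. Multiplication by $\hat h_z$ is a bounded map into $L_1$. Hence $h(Z(t))$ is continuous in $L_1$ for small $t$. Taking $\tau=0$ shows that it is differentiable at $0$, with the derivative given by the chain rule.

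Summing over the $f_i^0$, we see that $\underline X(t)$ lies in $\mathscr T$ and tends to $\hat{\underline X}$. Also, the vector $\varphi(t)$ of the values of $EX_k^0$, the $q_i$ and the $r_i$ is continuous. It satisfies (2.1), where the vector attached to a variation is

$$a=\big(E\,\delta X_k^0,\ (EQ_i\,\delta\underline X_i)_i,\ (ER_i\,\delta\underline X_i)_i\big).$$

*Step 2: the multipliers.* By local optimality, $\varphi(t)$ does not improve on $\varphi(0)$ for small $t$. Apply Lemma 2.1 to the set of all these vectors $a$. It gives the multipliers, their signs, the relations $\psi_i'\hat q_i=0$, and the inequality (3.4) on $K$.

*Step 3: localization.* By (3.1) and (3.3),

$$\underline p_{i+1}'\delta\underline X_{i+1}-\underline p_i'\delta\underline X_i=H_i\,\delta u_i-\ell_i'\,\delta\underline X_i.$$

Summation gives the pathwise identity

$$\sum_{i=0}^k\ell_i'\,\delta\underline X_i=\underline p_0'\,\delta\underline X_0+\sum_{i=0}^{k-1}H_i\,\delta u_i.\tag{3.8}$$

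For every variation the left side is integrable, with mean at most zero.

Vary only the initial state, taking $\delta\underline X_0=\pm\chi_Be_j$, where $\chi_B$ is the indicator of $B\in\mathscr B_0$ and $e_j$ is a coordinate vector. This shows that $\underline p_0$ is integrable, and gives (3.6).

Next vary only $u_i$. Then $H_i\delta u_i$ is integrable and $EH_i\delta u_i\le0$ for all $\delta u_i\in IC_i$. Taking $\delta u_i=b-\hat u_i$ for constants $b\in U_i$, and subtracting, shows that $H_i$ is integrable on $V_i$. Put $\bar H_i=E[H_i\mid\tilde{\mathscr B}_i]$. Given $\delta u_i\in IC_i$ and an integer $N$, let

$$B=\{\bar H_i\,\delta u_i>0,\ |\delta u_i|\le N\}\in\tilde{\mathscr B}_i.$$

An admissible control stays admissible when it is replaced by $\hat u_i$ off $B$. Thus $\chi_B\delta u_i\in IC_i$, and

$$E\chi_B\bar H_i\,\delta u_i=EH_i\,\chi_B\delta u_i\le0.$$

So $B$ is null for every $N$, which is (3.5) on $IC_i$. Almost surely convergent subsequences extend it to $\overline{IC}_i$.

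Finally, the cost component of $\underline p_0$ is $p^0+\ell_0^0$. It is $\mathscr B_0$ measurable, and so vanishes by (3.6). Thus the cost components of all the $\ell_i$ are constants, while their other components are in $L_{p^*}$. The left side of (3.4) is therefore continuous on $\mathscr T$, and (3.4) holds on $\bar K$. *Q.E.D.*

## 4. Controls which are functions of the state

We now treat the problem of Theorem 4.1 of [6]. Let $\mathscr B_0$ be trivial, let $\mathscr B_i$ be generated by $\xi_0,\dots,\xi_{i-1}$, and let the control be $u_i(X_i)$. Here $\tilde U_i$ is the set of maps from $\mathbb R^n$ to the convex set $U_i$ with bounded continuous derivative. Define $IC_i$ and $u_i(t)$ by the same formulas as before, and take the closure $\overline{IC}_i$ in $L_p$ of the law of $\hat X_i$.

**THEOREM 4.1.** *Let $x+f_i(x,u,\xi)=g_i(x,u)+\xi\sigma_i(x,u)$, where $g_i,\sigma_i$ have bounded continuous derivatives and the random matrices $\xi_i$ have all moments. Let $f_i^0(x,u)$ have continuous derivatives of polynomial growth, and let Assumption 3.2 hold at a local solution. Replace $\hat{\underline f}_{i,x}$ by $\hat{\underline f}_{i,x}+\hat{\underline f}_{i,u}\hat u_{i,x}$ in (3.3). Then there are multipliers, with the signs, nontriviality and complementarity of Theorem 3.1, for which $E\underline p_0=0$ and, with probability 1,*

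$$E[H_i\mid\hat X_i]\,\delta u_i(\hat X_i)\le0\qquad\text{for each }\delta u_i\in\overline{IC}_i.\tag{4.1}$$

PROOF. Pathwise, $\underline X_i(t)$ is continuously differentiable in $t$. By induction on $i$, it and its derivative are bounded for small $t$ by a constant times a power of $1+\sum_j|\xi_j|$. Dominated convergence shows that $\underline X_i(t)$ is continuous in $L_p$ and differentiable at $0$. The derivative obeys (3.1), with the stated replacement and with $\delta u_i(\hat X_i)$ for $\delta u_i$.

Step 1 now applies to the constraints, and Step 2 and (3.8) are unchanged. They give $E\underline p_0=0$ and $EH_i\delta u_i(\hat X_i)\le0$ on $IC_i$. The vector $H_i$ is integrable by Hölder's inequality.

If $\theta$ is smooth with compact support and $0\le\theta\le1$, then $\theta\,\delta u_i\in IC_i$, so that $E\theta(\hat X_i)H_i\delta u_i(\hat X_i)\le0$. Such functions approximate any Borel indicator in $L_1$ of any finite measure on $\mathbb R^n$. The inequality therefore holds with indicators in place of $\theta$, and (4.1) follows as in Step 3. *Q.E.D.*

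## 5. A maximum principle

Return to the controls of Section 3, and suppress the argument $\xi_i$. Following [6], call the problem *directionally convex* if, for $u^1,u^2\in\tilde U_i$ and $0\le\theta\le1$, there is a $u\in\tilde U_i$ such that, for each $X\in L_p(\mathscr B_i)$, with probability 1,

$$\begin{aligned}f_i(X,u)&=\theta f_i(X,u^1)+(1-\theta)f_i(X,u^2),\\ f_i^0(X,u)&\le\theta f_i^0(X,u^1)+(1-\theta)f_i^0(X,u^2).\end{aligned}$$

The next result corresponds to Theorem 5.1 of [6]. We assume integrability directly, in place of the growth and moment conditions used there.

**THEOREM 5.1.** *Let Assumption 3.2 hold at a global solution of a directionally convex problem. Let $\underline f_i$ be continuously differentiable in $x$, with $f_{i,x}$ bounded. For each $u\in\tilde U_i$, let $\underline f_i(\hat X_i,u)\in\underline L_p$, and let $X\mapsto f_{i,x}^0(X,u)$ be continuous from $L_p(\mathscr B_i)$ to $L_{p^*}$. Then there are multipliers, with the signs, nontriviality and complementarity of Theorem 3.1, for which (3.6) holds and, for each $u_i\in\tilde U_i$, with probability 1,*

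$$E[\underline p_{i+1}'\underline f_i(\hat X_i,u_i)\mid\tilde{\mathscr B}_i]\le E[\underline p_{i+1}'\underline f_i(\hat X_i,\hat u_i)\mid\tilde{\mathscr B}_i].\tag{5.1}$$

PROOF. Fix $u\in\tilde U_i$. Integration along segments shows that $\underline f_i(\cdot,u)$ maps $L_p(\mathscr B_i)$ continuously into $\underline L_p$. The chain rule holds at $t=0$ for this map composed with any $X(t)=\hat X_i+\sum t_s\delta X^s+o(|t|)$ in $L_p(\mathscr B_i)$. For $f_i^0$ this follows as in (3.7). For $f_i$, the Lipschitz bound disposes of the $o(|t|)$ term, and dominated convergence does the rest.

A variation now consists of $\delta\underline X_0$ and controls $u_i\in\tilde U_i$. Given finitely many, take $\underline X_0(t)$ from (3.2) and put

$$\underline X_{i+1}(t)=\underline X_i(t)+\Big(1-\sum_st_s\Big)\underline f_i(X_i(t),\hat u_i)+\sum_st_s\,\underline f_i(X_i(t),u_i^s).$$

By induction, $\underline X(t)$ is continuous in $\mathscr T$ and differentiable at $0$. The derivative obeys (3.1) with $\Delta_i=\underline f_i(\hat X_i,u_i)-\hat{\underline f}_i$ in place of $\hat{\underline f}_{i,u}\delta u_i$. Step 1 applies to the constraints.

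By repeated use of directional convexity, some admissible control produces the same $\underline X_0(t),X_1(t),\dots,X_k(t)$ at no greater cost. So no $\varphi(t)$ improves on $\varphi(0)$, and Lemma 2.1 applies. Identity (3.8) then gives (3.6) and $E\underline p_{i+1}'\Delta_i\le0$. Replacing $u_i$ by $\hat u_i$ off an arbitrary $B\in\tilde{\mathscr B}_i$ gives (5.1). Both sides are defined, since the cost component of $\underline p_{i+1}$ is constant and its other components are in $L_{p^*}$. *Q.E.D.*

## 6. A relation with Brouwer's theorem

Theorem 3.1 implies Brouwer's theorem, even when all the hypotheses of [6] are imposed. The observation is in the spirit of Uzawa's [11] on the existence of equilibria.

Suppose that $T$ is a continuous map of the closed unit ball of $\mathbb R^n$ into itself, with no fixed point. Extend it by $T(y)=T(y/|y|)$ for $|y|>1$; it still has no fixed point. For real $\tau$, define

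$$F(y,\tau)=y-\tau^2\,T(y/\tau^2)\quad(\tau\ne0),\qquad F(y,0)=y.$$

Since $|F(y,\tau)-y|\le\tau^2$, the map $F$ is continuous, and has the derivative $(y,\tau)\mapsto y$ at the origin. It vanishes only at the origin.

Take $k=1$, trivial σ-algebras, and an unrestricted control $u_0=(y,\tau)$. Let $f_0=F(u_0)$ and $f_0^0=\tau$, and impose $X_0=0$, $X_1=0$ and $-X_0^0\le0$. The only feasible control is $0$, so the zero trajectory is optimal. The cost and constraints are linear, and Assumptions 3.1 to 3.8 of [6] all hold.

Now (3.5) says that $p^0\tau+\alpha_1'y\le0$ for all $(y,\tau)$, so $p^0=0$ and $\alpha_1=0$. Then (3.6) gives $\psi_0=0$ and $\alpha_0=0$. All the multipliers vanish, contrary to Theorem 3.1. Hence $T$ has a fixed point.
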